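# A short proof of the single-qubit exponential advantage for learning signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan *et al.* showed that an oscillator of energy $O(k)$, coupled to one qubit, learns the $k$th Fourier coefficient of a classical signal in $O(k)$ queries, while Gaussian sensors of the same energy need $\exp(\Omega(k))$. Existing proofs of this lower bound analyze the outcomes of Gaussian measurements through quantum Fisher information. We give a proof in which the measurement plays no role. One Cauchy–Schwarz inequality bounds the effect of a frequency-$k$ fringe by the overlap of the probe's smoothed momentum distribution with its translate by $k$. For a Gaussian probe this overlap is exponentially small. The separation therefore persists under arbitrary readout. A short supplement recovers the explicit inequality of the original work.

## I. Introduction

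A weak classical field acts on an oscillator by displacing it, and many sensing tasks ask for a statistic of these displacements. Quantum resources can change the cost of such tasks exponentially [1–4]. In the main theorem of Kannan *et al.* [1], the resource is a single ancilla qubit and the statistic is a Fourier coefficient.

The qubit protocol is a simple echo. The difficulty lies in ruling out every adaptive Gaussian competitor. Both the original proof and the shorter argument of Polloreno and Smith [5] describe the outcome of a general Gaussian measurement, constrain its noise by quantum Fisher information, and then solve a classical inference problem.

In this paper, we show that none of these three steps is needed for the separation. Two signals with very different Fourier coefficients leave a Gaussian probe in almost the same quantum state. The only property of the probe that we use is that its momentum is normally distributed with variance $O(k)$.

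## II. Exponential quantum advantage

A signal is a probability law $P$ on phase space. Each query draws a fresh point $(x,\xi)$ from $P$ and shifts the sensor's position by $x$ and its momentum by $\xi$. The goal is to estimate $\lambda_P(k)=\mathbb E_P[e^{ikx}]$. The following is Theorem 1 of Ref. [1], with the lower bound extended to all measurements.

**Theorem 1** (Exponential advantage from one qubit). *Fix an accuracy $0<\epsilon<1/2$ and a success probability $1/2<p<1$. With one ancilla qubit, one controlled displacement (undone at readout), and probe energy $O(k)$, the coefficient $\lambda_P(k)$ of any signal can be estimated in $O(k)$ queries. Every adaptive protocol whose probes are Gaussian with energy $O(k)$ needs $\exp(\Omega(k))$ queries, whatever measurements it makes.*

For probes of energy $E$, our lower bound is $(2p-1)\,e^{k^2/(16E+10)}$. When the measurements are also Gaussian, as in Ref. [1], the same lemma gives

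$$N\ \ge\ \frac{2p-1}{\eta^2}\,e^{k^2/(8E+4)}\qquad\text{at accuracy }\eta/2,\quad 0<\eta<1. \tag{1}$$

This implies the explicit inequality in Theorem E.3 of Ref. [1] for all values of its parameters.

## III. Methods

Position shifts are generated by momentum. A fringe of frequency $k$ in the signal therefore acts on coherences between momenta about $k$ apart. By Cauchy–Schwarz, such a coherence is at most the geometric mean of the two populations. The total effect of the fringe is thus at most

$$\int\sqrt{\mu(s)\,\mu(s+k)}\;ds, \tag{2}$$

where $\mu$ is a smoothed momentum distribution of the probe. For a normal distribution of variance $O(k)$, this is $\exp(-\Omega(k))$. The effects of successive queries at most add, which gives the lower bound.

The same quantity explains why the qubit helps. At energy $k$, a controlled displacement places weight $2/k$ in a second momentum peak at distance $k$. This raises the overlap to order $k^{-1/2}$.

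## IV. Discussion

The separation comes from the thin momentum tails of Gaussian probes. Photon counting, qubit-assisted readout and collective measurement of stored outputs cannot remove it.

Readout can change the constant in the exponent. For vacuum probes and signals that shift only position, Polloreno and Smith give a non-Gaussian receiver with cost of order $k\,e^{k^2/4}$ at fixed accuracy, against $e^{k^2/2}$ for Gaussian receivers [5]. The former matches the exponent of Lemma C.1 at $V=1/2$ and $L\to\infty$, so that lemma's exponent cannot be improved in general.

As in Ref. [1], the energy cap applies to each Gaussian preparation. This is necessary, because a budget imposed only on the average over preparations admits a Gaussian protocol of linear cost [5].

# Appendices

**Roadmap.** Appendix A discusses earlier work, and Appendix B fixes the model. Theorem 1 is proved in full in Appendix C 1 (lower bound) and Appendix D (upper bound). Appendix C 2 proves Eq. (1) and is needed only to recover the explicit constants of Ref. [1].

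## A. Overview and related works

### 1. Earlier proofs

The lower bound in Ref. [1] starts from a normal form for Gaussian outcomes. It compares classical and quantum Fisher information, computes a posterior covariance with the Woodbury identity, and bounds the accessible feature information. The relative-entropy chain rule, Pinsker's inequality and Le Cam's method then give the query bound.

The shortest earlier proof known to us is in the End Matter of Ref. [5]. It uses the same normal form and Fisher-information inequality to show that squeezed homodyne detection simulates every Gaussian round, and then analyzes the resulting classical problem. It yields the exact order $\epsilon^{-2}e^{k^2\nu_E}$ at fixed confidence, where $\nu_E=\frac12(\sqrt E+\sqrt{E+1})^{-2}$. Both proofs require Gaussian measurements.

Baiju *et al.* [4] allow arbitrary collective measurements, for parallel queries with classical probes or a fixed squeezed vacuum. Theorem C.2 allows adaptively chosen Gaussian probes with entangled ancillas.

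### 2. Sources of the ingredients

Lemma C.1 is a momentum analogue of the photon-number estimate used in Appendix E 1 of Ref. [1] for a different result, on angular coefficients and coherent probes. Marvian and Spekkens studied trace norms of Fourier components of states as measures of asymmetry [6]. The picture of a fringe coupling momenta $k$ apart also appears in Ref. [5].

Sine-modulated Gaussian signals come from Oh *et al.* [2]. The hybrid argument is standard [7], and Ref. [3] combines it with a one-query trace-distance bound for coherent probes. Appendix C 2 uses the standard second-moment method. The protocol in Appendix D is that of Ref. [1].

Our contribution is the factorization in Eq. (C2), together with the observation that it replaces the analysis of Gaussian measurements. None of the proofs below invokes a result of these papers.

## B. Preliminaries and definitions

We take $[\hat x,\hat p]=i$, $\hat n=(\hat x^2+\hat p^2-1)/2$ and $D(x,\xi)=e^{i(\xi\hat x-x\hat p)}$, so that $D^\dagger\hat xD=\hat x+x$. Energy means mean photon number. A query applies $\mathcal E_P(\rho)=\mathbb E_P[D\rho D^\dagger]$ to the sensing mode.

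A protocol has *accuracy* $\epsilon$ and *success probability* $p$ if, for every signal $P$, its output $\hat\lambda$ satisfies $|\hat\lambda-\lambda_P(k)|\le\epsilon$ with probability at least $p$. Throughout, $k>0$. Phase-space rotations preserve energy and Gaussianity, so our results apply to any quadrature direction.

**Definition B.1** (Protocol classes). A *Gaussian-probe protocol of energy $E$* prepares the sensing mode afresh before each query, possibly entangled with ancillas. The preparation may depend on the classical record of earlier outcomes and random choices. Given that record, the reduced state of the sensing mode is Gaussian with $\langle\hat n\rangle\le E$. Outputs may be stored and measured in any way.

The protocol is *conventional* if, in addition, the mode and ancillas are jointly Gaussian, each query is followed by a Gaussian unitary and homodyne detection, and only classical data are kept.

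The conventional class contains that of Ref. [1], which also charges for ancilla photons.

In a Gaussian state of energy at most $E$, the momentum is normally distributed with variance

$$V\le\langle\hat x^2+\hat p^2\rangle\le 2E+1. \tag{B1}$$

Let $\varphi_V$ be the density of $\mathcal N(0,V)$. Completing the square gives

$$\int\sqrt{\varphi_V(s-u)\,\varphi_V(s-v)}\;ds=e^{-(u-v)^2/(8V)}. \tag{B2}$$

## C. Hardness of learning from Gaussian probes

Our hard signals have $\xi=0$, and $x$ follows a modulation of the envelope $g=\varphi_{L^2}$ of width $L>0$.

### 1. Hardness of learning with arbitrary readout

> **Lemma C.1** (Momentum overlap). Let $\rho$ be a state of the sensing mode and any other system, in which $\hat p$ is normally distributed with variance $V$. Then
> $$\Delta=\int g(x)\,e^{ikx}\,e^{-ix\hat p}\rho\,e^{ix\hat p}\,dx\qquad\text{satisfies}\qquad\|\Delta\|_1\le\exp\left(-\frac{k^2}{8V+2L^{-2}}\right). \tag{C1}$$

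*Proof.* Integrating over $x$ in the momentum basis of the sensing mode gives

$$\langle u|\Delta|v\rangle=e^{-L^2(u-k-v)^2/2}\,\langle u|\rho|v\rangle .$$

Put $V_0=1/(4L^2)$ and $K_s=\sqrt{\varphi_{V_0}(s-\hat p)}$. By Eq. (B2), the prefactor equals $\int\sqrt{\varphi_{V_0}(s+k-u)\,\varphi_{V_0}(s-v)}\,ds$. Hence

$$\Delta=\int K_{s+k}\,\rho\,K_s\;ds. \tag{C2}$$

The function $\mu(s)=\operatorname{Tr}(\rho K_s^2)$ is the momentum distribution convolved with $\varphi_{V_0}$, so it is a normal density of variance $V+V_0$. The Cauchy–Schwarz inequality $\|AB\|_1\le\|A\|_2\|B\|_2$ and a second use of Eq. (B2) give

$$\|\Delta\|_1\le\int\|K_{s+k}\sqrt\rho\|_2\,\|\sqrt\rho\,K_s\|_2\,ds=\int\sqrt{\mu(s+k)\,\mu(s)}\,ds=e^{-k^2/(8V+8V_0)}.\qquad\blacksquare$$

> **Theorem C.2.** A Gaussian-probe protocol of energy $E$ with accuracy $\epsilon<1/2$ and success probability $p>1/2$ makes
> $$N\ge(2p-1)\exp\left(\frac{k^2}{16E+10}\right)$$
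> queries.

*Proof.* Consider the densities $P_\pm(x)=g(x)(1\pm\sin kx)$, for which

$$\operatorname{Im}\lambda_{P_\pm}(k)=\pm\tfrac12\big(1-e^{-2k^2L^2}\big).$$

Choose $L\ge1$ so that this exceeds $\epsilon$ in magnitude. For large $k$, the choice $L=1$ suffices. The event $\operatorname{Im}\hat\lambda>0$ then has probability at least $p$ under $P_+$ and at most $1-p$ under $P_-$.

Switch the $N$ queries from $P_-$ to $P_+$ one at a time. Two consecutive runs differ at a single query. Condition on the classical record before that query, and let $\rho$ be the state of the probe and everything else the learner holds. The two outputs differ by $(\Delta-\Delta^\dagger)/i$. By Lemma C.1 and Eq. (B1), their trace distance is at most

$$\|\Delta\|_1\le\delta:=e^{-k^2/(16E+10)}.$$

Both runs apply the same processing afterwards, so each switch changes the probability of the event by at most $\delta$. Therefore $2p-1\le N\delta$. $\blacksquare$

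**Remark C.3.** To obtain densities on the plane, let $\xi$ be an independent standard normal variable. This appends a fixed Gaussian channel, which cannot increase trace norms, and the proofs in this appendix are unaffected.

The argument also covers the particular pair in Ref. [1], which has $L=1$ and modulation $1\pm\eta(\cos kx-c)/(1+c)$ with $c=e^{-k^2/2}$. For that pair, the triangle inequality bounds the one-query trace distance by $\eta(\delta+c)\le2\eta\delta$.

### 2. Explicit constants for conventional sensing

With Gaussian readout, the posterior mean of $e^{ikx}$ has the same modulus for every outcome. This allows the bound of Lemma C.1 to be squared. We use four signals instead of two so that the prefactor is linear in $2p-1$.

> **Theorem C.4.** A conventional protocol of energy $E$ with accuracy $\eta/2$, where $0<\eta<1$, and success probability $p>1/2$ satisfies Eq. (1). In particular, at $E=k$,
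> $$N\ge\frac{2p-1}{\eta\,\big(e^{-k^2/(8k+5)}+e^{-k^2}\big)},$$
> which is the inequality of Theorem E.3 in Ref. [1].

*Proof.* Fix $a\in(\eta,1)$ and define the positive function

$$f(t)=1-a+a\big(\cos t+\tfrac1{\sqrt2}\big)^2=\sum_{|n|\le2}c_ne^{int},\qquad c_0=1,\quad c_{\pm1}=\tfrac a{\sqrt2},\quad c_{\pm2}=\tfrac a4 .$$

For $j=0,1,2,3$, let $P_j(x)=g(x)f(kx-j\pi/2)/Z_j$, where $Z_j$ normalizes the density. As $L\to\infty$, we have $Z_j\to1$ and $\lambda_{P_j}(k)\to i^ja/\sqrt2$. These limits are at least $a>\eta$ apart, so for large $L$ the four success discs are disjoint.

Under the unmodulated signal $g$, the output lands in one of these discs, say the $j$th, with probability at most $1/4$. Let $R_\ell$ be the likelihood ratio of the $\ell$th outcome under $P_j$ relative to $g$, given the earlier record. Cauchy–Schwarz gives

$$4p^2\le\mathbb E_g\big[R_1^2\cdots R_N^2\big]. \tag{C3}$$

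Fix a round and its earlier record, and let $X\sim g$ be the displacement. The outcome $Y$ lists commuting quadratures of a Gaussian state, shifted linearly by $X$. Thus $(X,Y)$ is jointly normal. Write $X=M+W$, where $M=\mathbb E[X|Y]$ is affine in $Y$ and $W$ is a centered normal variable independent of $Y$. If $\hat M$ is the observable whose measured value is $M$, then

$$\gamma:=\mathbb E\,e^{ikW}=\operatorname{Tr}\big(e^{-ik\hat M}\Delta\big)\le\|\Delta\|_1\le e^{-k^2/(16E+8+2L^{-2})}.$$

The likelihood ratio for this round is

$$R=Z_j^{-1}\,\mathbb E\big[f(kX-j\pi/2)\,\big|\,Y\big]=Z_j^{-1}\sum_{|n|\le2}c_n\,\gamma^{n^2}e^{in(kM-j\pi/2)} .$$

Since $M$ is centered normal, for $m\ne n$ we have

$$0<\gamma^{m^2+n^2}\,\mathbb E\,e^{i(n-m)kM}\le\gamma\,\mathbb E\,e^{ikM}=e^{-k^2L^2/2}.$$

The cross terms in $\mathbb E|R|^2$ therefore vanish as $L\to\infty$, uniformly over rounds and records. Consequently

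$$\mathbb E R^2=1+a^2\gamma^2+\tfrac18a^2\gamma^8+o(1)\le1+\tfrac98a^2e^{-k^2/(8E+4)}+o(1).$$

Apply this to the factors in Eq. (C3) from last to first. Letting $L\to\infty$ and then $a\to\eta$ gives

$$2\log(2p)\le\tfrac98N\eta^2e^{-k^2/(8E+4)}.$$

By concavity, $\log(2p)\ge(2p-1)\log2$. Since $2\log2>9/8$, Eq. (1) follows. $\blacksquare$

The uncertainty relation sharpens Eq. (B1) to $V+1/(4V)\le2E+1$, which gives $V\le1/(4\nu_E)$. With this substitution, the same proof yields the optimal exponent $k^2\nu_E$ of Ref. [5].

## D. Exponential advantage with one control qubit

We finish with a direct analysis of the echo from Appendix F 2 of Ref. [1].

> **Theorem D.1.** Let $E,\epsilon>0$ and $1/2<p<1$. A protocol with probe energy at most $E$, one qubit, and one controlled displacement and its inverse per query attains accuracy $\epsilon$ and success probability $p$ using $2n$ queries, where
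> $$n=\left\lceil\frac{\max\{4,\,k^2/E\}}{\epsilon^2}\,\log\frac4{1-p}\right\rceil .$$

*Proof.* Let $b=\min\{1/2,\,2E/k^2\}$. Prepare the mode in vacuum and the qubit in $\sqrt{1-b}\,|0\rangle+\sqrt b\,|1\rangle$. Apply $e^{-ik\hat x}$ controlled on $|1\rangle$. The resulting probe has energy $bk^2/2\le E$.

Query the signal and undo the controlled gate. Because

$$e^{ik\hat x}D(x,\xi)\,e^{-ik\hat x}=e^{ikx}D(x,\xi),$$

the qubit is left in $\sqrt{1-b}\,|0\rangle+e^{ikx}\sqrt b\,|1\rangle$. Averaging over the signal gives

$$\langle\sigma_x\rangle+i\langle\sigma_y\rangle=r\,\lambda_P(k),\qquad r=2\sqrt{b(1-b)}\ge\sqrt{2b}.$$

Estimate each Pauli mean from $n$ queries and divide by $r$. By Hoeffding's inequality, both empirical means are within $r\epsilon/\sqrt2$ of their expectations except with probability at most $4e^{-nb\epsilon^2/2}\le1-p$. $\blacksquare$

*Proof of Theorem 1.* At $E=k$, Theorem D.1 uses $O(k)$ queries. For any $E=O(k)$, Theorem C.2 requires $\exp(\Omega(k))$. $\blacksquare$
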